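# Optimal Online Detection of LLM-Generated Texts among Heterogeneous Human Authors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tests can monitor a stream of texts and flag its source as a large language model (LLM) with a controlled false positive rate. Their guarantees assume that every human writes like the reference data, up to a known tolerance. However, people write differently from one another, and the tolerance is not known. We study a detector that holds $k$ texts from each of $N$ human authors and must flag a new human with probability at most $\alpha$, whatever the human population is and however long the monitoring lasts. We determine the optimal detection time, with its exact leading constant, as $\alpha\to0$ with $k$ and $\ln N$ proportional to $\ln(1/\alpha)$. We also find the sharp boundary beyond which no detector ever succeeds. No parametric model is assumed, and one betting algorithm attains the optimum without knowing the population or the LLM. Suppose that human mean scores lie within $\epsilon$ of a center and that the LLM lies at distance $\Delta$. Then detection becomes possible at $k\sim\ln(1/\alpha)/\operatorname{arcosh}(\Delta/\epsilon)$, and with enough authors, twice that many texts per author are as good as knowing $\epsilon$.

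## 1 Introduction

LLMs now write fluent news, reviews and comments, and many methods have been designed to tell their output from human writing (Gehrmann et al., 2019; Mitchell et al., 2023; Bao et al., 2024). These methods score one text at a time. Chen and Wang (2025) introduced the *online* problem, where a source publishes a stream of texts and should be flagged quickly if it is an LLM. Their algorithm bets on the difference between the scores of the source and those of a pool of human texts.

A long stream reveals any difference between its source and the pool, including the personal style of an innocent author. Chen and Wang therefore allow the mean score of a human to deviate by a tolerance $\epsilon$. Their guarantee needs a valid $\epsilon$, which in practice they estimate from the pool. Tian et al. (2026) report false positive rates as high as $0.81$ when this estimate is used across domains. Differences among humans also cause false accusations by offline detectors (Liang et al., 2023; Garland, 2026).

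No better use of an anonymous pool can repair this. Let $p_0$ be the law of a pooled text and $Q$ the law of an LLM text, and suppose that $p_0=wQ+(1-w)R$ for some law $R$ and some $w>0$. The same pool would arise if a fraction $w$ of humans wrote exactly like the LLM. A detector that flags at most a fraction $\alpha$ of every possible population therefore catches the LLM with probability at most $\alpha/w$. This holds even with an infinite pool and an infinite stream.

The reference data must thus contain several texts by the same author. These histories are finite, while monitoring is open-ended. Our goal is to find out *which LLMs can be detected from $N$ human histories of length $k$, and how fast*.

We give an exact first-order answer. To each score distribution $P$ we attach an exponent $G(P)$. Informally, $\alpha^{G(P)}$ is the largest share of authors with law $P$ that could be hidden in the population without the corpus showing it. An LLM with law $Q$ is undetectable if $G(Q)<1$. If $G(Q)>1$, its optimal detection time is

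$$
(\rho^*+o(1))\ln\frac1\alpha,\qquad \rho^*=\sup_{P:\,G(P)<1}\ \frac{1-G(P)}{\mathrm{KL}(Q\|P)}. \tag{1}
$$

In words, every possible human explanation $P$ must be refuted. The corpus supplies a share $G(P)$ of the evidence, and the stream supplies the rest. Our algorithm does this by running one betting game for each $P$, with an initial wealth computed from the corpus.

Earlier optimal detection times concern a null set that is given in advance (Agrawal and Ramdas, 2025), or reference sequences that share one distribution (Li et al., 2017). Here the null is an unknown distribution over distributions, and the corpus does not identify it. Appendix A discusses related works and the origin of our tools.

## 2 Preliminaries

We first describe the model and the quantity that governs it.

**Problem Setup.** A score function maps each text into a compact metric space $\mathcal S$. This covers bounded scores, vectors of unbounded scores in $[-\infty,\infty]^D$, and raw texts of bounded length. Let $\mathcal P$ be the set of probability laws on $\mathcal S$, which is compact in the weak topology. An *author* is a law $p\in\mathcal P$, and may equally stand for a news outlet or a domain. A *population* is a probability measure $\pi$ on $\mathcal P$.

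The corpus $X$ is obtained by drawing $N$ independent authors from $\pi$ and $k\ge2$ i.i.d. scores from each. The source produces i.i.d. scores $Y_1,Y_2,\dots$ with law $Q$, independently of $X$. We write $\mathbb P_{\pi,Q}$ for the joint law. For a function $g$ on $\mathcal S^m$, $\mathbb E_p[g]$ denotes its mean under $p^{\otimes m}$.

**Level-$\alpha$ Detectors.** A detector is a stopping time $\tau$ for the stream, which may also use $X$ and independent randomness. It declares the source an LLM at time $\tau$. Under $H_0$ the source is a new author drawn from $\pi$. The detector has *level $\alpha$* if

$$
\int\mathbb P_{\pi,p}(\tau<\infty)\,d\pi(p)\le\alpha\qquad\text{for every population }\pi. \tag{2}
$$

We require (2) in finite samples. We measure speed in the regime

$$
L:=\ln(1/\alpha)\to\infty,\qquad k/L\to\kappa,\qquad(\ln N)/L\to\nu, \tag{3}
$$

where $\kappa,\nu\in(0,\infty)$ are arbitrary. On this scale, the number of authors and the length of their histories both affect the leading term.

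**The Corpus Exponent.** Let $K\subseteq\mathcal P$ be a nonempty closed set that contains the human authors. It enters only the analysis. For an integer $m\ge1$ and a real $n\ge1$, call a continuous $g:\mathcal S^m\to\mathbb R$ an *$(m,n)$-certificate* if

$$
\sup_{p\in K}|\mathbb E_p[g]|\le1,\qquad\sup_{p\in K}\mathbb E_p[g^2]\le n,\qquad\|g\|_\infty\le n.
$$

Such a statistic has a small mean for every human, and its population mean can be checked with about $n$ authors. It may take negative values. Define

$$
A_{m,n}(P)=\sup_g\mathbb E_P[g],\qquad \ell(m,n)=\max\Big\{\frac m\kappa,\frac{\ln n}\nu\Big\},\qquad G(P)=\sup_{m,n}\frac{\ln A_{m,n}(P)}{\ell(m,n)}, \tag{4}
$$

where $g$ ranges over $(m,n)$-certificates. The constant $\rho^*$ is given by (1), with $c/0=\infty$ and $c/\infty=0$ for $c>0$. Section 4 evaluates these quantities.

## 3 Our Algorithm

In testing by betting (Shafer, 2021; Ramdas et al., 2023), the wealth $W_t$ is a nonnegative supermartingale under the null. Ville's inequality then gives $\mathbb P(\sup_tW_t\ge c)\le W_0/c$. Our null author is random, so the initial wealth $W_0(P)$ of the game against $P$ only needs to be at most one *on average over the population*. It can be very large for authors whom the corpus shows to be rare.

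We obtain $W_0$ by splitting each history in half. The joint frequencies of the two halves estimate a moment matrix of $\pi$, which we inflate and invert. To handle a general $\mathcal S$, we fix finite $(1/j)$-nets $\mathcal S_j\subseteq\mathcal S$ and Borel nearest-point maps $q_j:\mathcal S\to\mathcal S_j$.

---

**Algorithm 1: Online Detection with Corpus-Dependent Initial Wealth**

**Require:** the corpus $X$ and a level $\alpha\in(0,1)$.

**Init** for resolution $j$, when it is first needed:

1. Round all scores by $q_j$. Set $d=|\mathcal S_j|$, $h=\lfloor k/2\rfloor$ and $\alpha_j=2^{-j}\alpha$.
2. Let $s$ range over the $B\le(h+1)^d$ count vectors of $h$ symbols from $\mathcal S_j$. For a law $P$ on $\mathcal S_j$, let $b(P)$ be the vector of multinomial probabilities $b_s(P)=\binom hs\prod_aP(a)^{s_a}$.
3. Let $C_{ss'}$ be the fraction of authors whose first $h$ scores have counts $s$ and whose next $h$ scores have counts $s'$. Set $\hat H=(C+C^\top)/2$.
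4. Set $\Lambda=\ln(4B^2/\alpha_j)$, $\lambda=\Lambda/N$ and $\Sigma=\hat H+2B\operatorname{diag}\big((2\lambda\hat H_{ss})^{1/2}+4\lambda\big)$.
5. Discard the resolution if $\Sigma$ is not positive definite. Otherwise set $W_0(P)=b(P)^\top\Sigma^{-1}b(P)/B$.

**For** $t=1,2,\dots$:

6. Observe $Y_t$. For each retained $j\le t$, put $y_i=q_j(Y_i)$, let $n_i(a)$ count the symbol $a$ in $y_1,\dots,y_i$, and set
$$
W_t(P)=\frac{W_0(P)}2\left(1+\prod_{i=1}^t\frac{n_{i-1}(y_i)+1}{(i-1+d)\,P(y_i)}\right)\in(0,\infty].
$$
7. If $\inf_PW_t(P)\ge2/\alpha_j$ for one of these $j$, stop and declare the source an LLM.

---

**Theorem 1.** *Let $\tau$ be the stopping time of Algorithm 1. For every population $\pi$ there is an event $\mathcal C$, determined by the corpus and of probability at least $1-\alpha/2$, with the following properties.*

*(i) Given any corpus in $\mathcal C$, a new author from $\pi$ is ever flagged with probability at most $\alpha/2$. Hence the algorithm has level $\alpha$ for all $N$ and $k$.*

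*(ii) Suppose that $\pi(K)=1$ and $G(Q)>1$. Then $\rho^*<\infty$. For every $\rho>\rho^*$, in the regime (3),*

$$
\mathbb P_{\pi,Q}(\tau\le\rho L)\to1,\qquad\text{and}\qquad\mathbb E_{\pi,Q}[\tau\mid X]\le\rho L\ \text{ on }\mathcal C\text{ for all large }L.
$$

**Remark 1.** The algorithm is not given $K$, $\pi$, $Q$ or a tolerance. Its guarantees hold conditionally on the corpus, so one corpus can be reused for many sources. On $\mathcal C$, part (ii) gives power one. Since $Q$ is arbitrary, the source may randomly mix several LLMs with human texts.

**(Lower Bound.)** Call a population $\pi$ with support $K$ *regular* if for every $c>0$ there are numbers $1\le\gamma_k=e^{o(k)}$ such that

$$
\sup_{p\in K}|\mathbb E_p[g]|\le\gamma_k\Big(1+\int|\mathbb E_p[g]|\,d\pi(p)\Big) \tag{5}
$$

for all continuous $g$ on $\mathcal S^k$ with $\|g\|_\infty\le e^{ck}$. This says that no part of $K$ is too thinly populated. By Lemma 4, it holds for finitely many author types, and for topic mixtures and exponential families whose parameter has a density bounded below on a convex body.

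**Theorem 2.** *Let $\pi$ be regular with support $K$, and let $Q\in\mathcal P$. Consider any level-$\alpha$ detectors $\tau$, even ones designed with knowledge of $\pi$ and $Q$. In the regime (3):*

*(i) $\mathbb P_{\pi,Q}(\tau\le\rho L)\to0$ for every $0<\rho<\rho^*$.*

*(ii) If $G(Q)<1$, then $\mathbb P_{\pi,Q}(\tau<\infty)\to0$.*

*Moreover, for every nonempty closed $K$ and every $Q$, some population with $\pi(K)=1$ satisfies (i) and (ii).*

**Remark 2.** Outside the critical case $G(Q)=1$, Algorithm 1 is therefore first-order optimal at every regular population. It is also minimax optimal over every closed set $K$, with no regularity assumption. The impossibility in (ii) can occur even when no actual human resembles the LLM, because the corpus cannot prove that none does. Since $G\le\nu$, it always occurs when $\nu<1$.

## 4 Explicit Detection Times

**Composite Hypotheses.** We first consider the tolerance model of Chen and Wang (2025). After shifting and scaling, let $\mathcal S=[-1,1]$ and $K=\{p:|\mu_p|\le\epsilon\}$, where $\mu_p$ is the mean of $p$. Let $\mu_Q=\Delta>\epsilon>0$, and put

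$$
J(x)=\min\{\mathrm{KL}(Q\|P):\mu_P=x\},\qquad\kappa_0=\frac1{\operatorname{arcosh}(\Delta/\epsilon)}.
$$

An oracle that is told $K$ needs about $L/J(\epsilon)$ texts (Agrawal and Ramdas, 2025). By Pinsker's inequality, this is at most $2L/(\Delta-\epsilon)^2$.

**Proposition 1.** *In this model:*

*(i) If $\kappa<\kappa_0$, then $G(Q)<1$ for every $\nu$.*

*(ii) If $\kappa>\kappa_0$ and $\nu\ge2\kappa\ln(4/\epsilon)$, then $G(Q)>1$ and*

$$
\rho^*=\sup_{\epsilon\le x<\Delta}\frac{1-\kappa\operatorname{arcosh}(x/\epsilon)}{J(x)}.
$$

*(iii) If $\kappa\ge2\kappa_0$ and $\nu\ge4\kappa_0\ln(4/\epsilon)$, then $G(Q)>1$ and $\rho^*=1/J(\epsilon)$.*

**Remark 3.** Given enough authors, the whole transition from "never" to "as fast as the oracle" takes place within a factor of two in $k$, for every $Q$. Its location depends only on $\Delta/\epsilon$, and not on the noise in the scores.

For example, take $\pm1$-valued scores with $\epsilon=0.05$ and $\Delta=0.25$. The oracle needs about $49L$ texts from the source. Detection cannot be guaranteed with $0.43L$ texts per author, while $0.88L$ texts per author give the oracle time. The price is a large number of authors, as our sufficient condition asks for $\nu\ge7.7$. In contrast, a rule that only ranks the source against human histories of equal length must stop by time $k$. By Theorem 2, it needs about $49L$ texts per author or more, whatever $\nu$ is.

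**Finitely Many Score Values.** For a finite $\mathcal S$, the exponent $G$ is described by one finite-dimensional set. The *polynomial hull* of a compact $E\subset\mathbb C^d$ is

$$
\hat E=\{z:|F(z)|\le\max_E|F|\text{ for all complex polynomials }F\}.
$$

**Proposition 2.** *Let $\mathcal S=\{1,\dots,d\}$ and $r=\nu/\kappa$. Let $E\subset\mathbb C^d$ be the union of*

$$
\{\zeta p:|\zeta|\le1,\,p\in K\},\qquad\{z:\|z\|_1\le e^{-r}\},\qquad\{(\sqrt{p_a}\,w_a)_a:p\in K,\,\|w\|_2^2\le e^{-r}\}.
$$

*(i) $G(P)\le u$ if and only if $e^{-u/\kappa}P\in\hat E$.*

*(ii) If $K=\{p\}$, where $p$ has full support, then for every $P\ne p$,*

$$
G(P)=\min_{1\le\beta\le2}\frac1\beta\Big(\nu+\kappa\ln\sum_aP_a^\beta p_a^{1-\beta}\Big).
$$

**Remark 4.** Since $\alpha^{1/k}\to e^{-1/\kappa}$, the detection boundary is where $\alpha^{1/k}Q$ leaves the polynomial hull of $E$. Part (ii) measures the cost of verifying that all humans write alike when they really do. It is zero to first order if $\nu>2$, since then $\rho^*=1/\mathrm{KL}(Q\|p)$. If $\nu<2$ and $\kappa$ is small, detection is impossible.

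## 5 Conclusion

We have determined how fast an LLM can be identified online when the variation among humans must be learned from finite histories. The optimal time combines a Kullback–Leibler divergence, which measures the evidence in the stream, with a polynomial growth rate, which measures the evidence in the corpus. Betting attains this time once the initial wealth is chosen from the corpus.

The false positive guarantee holds in finite samples, but optimality is only first order, and the case $G(Q)=1$ is open. The lower-order terms and the computation grow quickly with the number of score values, and we have not run experiments. We also assume that a human source comes from the same population as the corpus and writes i.i.d. texts. Allowing an author's style to drift is a natural next step.

## References

- Agrawal, S., Ramdas, A. (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
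- Armstrong, T., Kolesár, M., Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica*.
- Bao, G., et al. (2024). Fast-DetectGPT. *ICLR*.
- Bloom, T., Levenberg, N., Piazzon, F., Wielonsky, F. (2015). Bernstein–Markov: a survey. *Dolomites Res. Notes Approx.*
- Cai, T., Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inf. Theory*.
- Chen, C., Wang, J.-K. (2025). Online detection of LLM-generated texts via sequential hypothesis testing by betting. *ICML*. arXiv:2410.22318.
- Diao, J., Zhou, L. (2024). Sequential outlier hypothesis testing under universality constraints. arXiv:2404.14221.
- Dunn, R., Wasserman, L., Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *JASA*.
- Garland, N. (2026). AI detectors fail diverse student populations. arXiv:2603.20254.
- Gehrmann, S., Strobelt, H., Rush, A. (2019). GLTR. *ACL Demonstrations*.
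- Honda, J., Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Juditsky, A., Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
- Lasserre, J.-B., Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.*
- Lee, Y., Barber, R. F., Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Li, Y., Nitinawarat, S., Veeravalli, V. (2017). Universal sequential outlier hypothesis testing. *Sequential Analysis*.
- Liang, W., et al. (2023). GPT detectors are biased against non-native English writers. *Patterns*.
- Mitchell, E., et al. (2023). DetectGPT. *ICML*.
- Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
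- Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- Ramdas, A., Grünwald, P., Vovk, V., Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.*
- Shafer, G. (2021). Testing by betting. *JRSS A*.
- Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS*.
- Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Tian, X., et al. (2026). TriBet: relative e-values for online machine-generated text detection. arXiv:2612.09335.
- Vinayak, R., Kong, W., Valiant, G., Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference. *PNAS*.

## Appendix A: More Related Works

### A.1 Related Works on Detection

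The closest works are Chen and Wang (2025) and Tian et al. (2026). The latter avoids the tolerance through a conformal method. Its guarantee needs calibration texts that are exchangeable with the current text at every round, which here would mean verified texts by the author under test. Garland (2026) averages the false positive rate over a population, as in (2), and bounds the power of one-shot detectors when some humans are close to the LLM.

Sequential two-sample tests (Ramdas, 2026) and outlier tests (Li et al., 2017; Diao and Zhou, 2024) assume a common null distribution. Hierarchical conformal prediction (Dunn et al., 2023; Lee et al., 2023) uses our sampling model, but its aim is to predict an observation from a new group.

### A.2 Related Works on Moments and Betting

Histories of length $k$ identify $k$ moments of a population (Tian et al., 2017; Vinayak et al., 2019). Bounding mass by moments goes back to Chebyshev, Markov and Stieltjes, and Armstrong et al. (2022) use such bounds for average coverage. Our $W_0$ is a regularized reciprocal Christoffel function, which Lasserre and Pauwels (2019) use to find outliers among directly observed points. Minimizing likelihood-ratio wealth over the null follows Wasserman et al. (2020).

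The exponent $G$ is modeled on the extremal function of Siciak (1962), and (5) is a Bernstein–Markov property (Bloom et al., 2015). Lemma 3 uses the duality between two-point bounds and linear statistics (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Proposition 2(ii) has the form of the sparse mixture boundary (Ingster, 1997; Cai and Wu, 2014).

## Appendix B: Properties of the Exponent and the Initial Wealth

**Lemma 1.** *The function $G$ is lower semicontinuous, takes values in $[0,\nu]$, and vanishes on $K$. In the regime (3), with $N$ allowed to be real, $L^{-1}\ln A_{k,N}(P)\to G(P)$.*

*Proof.* The constant $1$ is a certificate, so $1\le A_{m,n}\le n$, and $A_{m,n}=1$ on $K$. Each map $P\mapsto\mathbb E_P[g]$ is continuous. This proves the first sentence.

Since $\ell(k,N)/L\to1$, the limit superior is at most $G(P)$. Conversely, the product of $r$ copies of an $(m,n)$-certificate, applied to disjoint arguments, is an $(rm,n^r)$-certificate. Fix $\delta\in(0,1)$ and take $r=\lfloor(1-\delta)L/\ell(m,n)\rfloor$. For large $L$ we have $rm\le k$ and $n^r\le N$. Adding unused arguments gives $A_{k,N}\ge A_{m,n}^r$. Take logarithms, divide by $L$, and let $L\to\infty$ and then $\delta\to0$. The supremum over $(m,n)$ gives the claim. ∎

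We now fix a resolution $j$, and write $\bar p$ for the image of $p$ under $q_j$.

**Lemma 2.** *There is an event $\mathcal C_j$, determined by the corpus and of probability at least $1-\alpha_j/2$, on which $\Sigma\succ0$ and the following hold.*

*(a) $\int W_0(\bar p)\,d\pi(p)\le1$.*

*(b) Let $g:\mathcal S_j^h\to\mathbb R$ satisfy $\|g\|_\infty\le\sqrt N$, and let $|\mathbb E_{\bar p}[g]|\le1$ and $\mathbb E_{\bar p}[g^2]\le\sqrt N$ for $\pi$-almost every $p$. Then for every law $P$ on $\mathcal S_j$,*

$$
W_0(P)\ge\frac{(\mathbb E_P[g])^2}{27B^3\Lambda}.
$$

*Proof.* The two halves of a history are independent given the author. Hence

$$
H:=\mathbb E[\hat H]=\int b(\bar p)b(\bar p)^\top d\pi(p).
$$

Each entry of $\hat H$ is an average of $N$ i.i.d. variables in $[0,1]$. Let $\mathcal C_j$ be the event that

$$
|\hat H_{ss'}-H_{ss'}|\le\sqrt{2\lambda H_{ss'}}+\lambda\qquad\text{for all }s,s'.
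$$

By Bernstein's inequality and a union bound, it fails with probability at most $2B^2e^{-\Lambda}=\alpha_j/2$. We work on $\mathcal C_j$.

Put $a_s=\sqrt{2\lambda H_{ss}}$, $D_s=a_s+\lambda$ and $D=\operatorname{diag}(D_s)$. Since $H_{ss'}\le\sqrt{H_{ss}H_{s's'}}$,

$$
|\hat H_{ss'}-H_{ss'}|\le\sqrt{a_sa_{s'}}+\lambda\le\sqrt{D_sD_{s'}}.
$$

By Cauchy–Schwarz, $|v^\top(\hat H-H)v|\le B\,v^\top Dv$ for every $v$.

Next, put $\hat a_s=(2\lambda\hat H_{ss})^{1/2}$. Then $|\hat a_s^2-a_s^2|\le2\lambda a_s+2\lambda^2$, which gives $\hat a_s\le a_s+2\lambda$ and $a_s\le\hat a_s+3\lambda$. Thus $D_s\le\hat a_s+4\lambda\le6D_s$, and

$$
H+BD\preceq\Sigma\preceq H+13BD.
$$

In particular $\Sigma\succ0$, and $\int W_0(\bar p)\,d\pi=\operatorname{tr}(\Sigma^{-1}H)/B\le1$. This is (a).

For (b), let $v_s$ be the average of $g$ over the sequences with counts $s$. Then $v^\top b(P)=\mathbb E_P[g]$, so $v^\top Hv\le1$. By Jensen's inequality, $v_s^2b_s(\bar p)\le\mathbb E_{\bar p}[g^2]\le\sqrt N$ almost everywhere. Taking the $L^2(\pi)$ norm gives $v_s^2\sqrt{H_{ss}}\le\sqrt N$. Also $v_s^2\le N$ and $\Lambda\ge2$, so

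$$
v_s^2D_s\le\sqrt{2\Lambda}+\Lambda\le2\Lambda.
$$

Therefore $v^\top\Sigma v\le1+26B^2\Lambda\le27B^2\Lambda$. The claim follows from $(v^\top b)^2\le(v^\top\Sigma v)(b^\top\Sigma^{-1}b)$. ∎

**Remark 5.** Part (b) uses a certificate with parameters $(k/2,\sqrt N)$ and squares it. By Lemma 1, this loses nothing in the exponent.

## Appendix C: Proof of Theorem 1

Let $\mathcal C=\bigcap_j\mathcal C_j$, which has probability at least $1-\alpha/2$. The proof has three parts.

**1. Level-$\alpha$ Sequential Test.** Fix a corpus in $\mathcal C$, a resolution $j$ and an author $p$. Under $p$, each factor in the product defining $W_t(\bar p)$ has conditional mean at most one. Hence $W_t(\bar p)$ is a nonnegative supermartingale that starts at $W_0(\bar p)$.

Resolution $j$ can stop only if $W_t(\bar p)\ge2/\alpha_j$ for some $t$. By Ville's inequality, this has probability at most $\alpha_jW_0(\bar p)/2$. Integrating with Lemma 2(a) and summing over $j$ gives $\alpha/2$. Adding the probability that $\mathcal C$ fails gives (2).

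**2. Reduction to Finitely Many Certificates.** Assume that $G(Q)>1$. We use the standard fact that $\mathrm{KL}$ is jointly lower semicontinuous in the weak topology. The compact set $\{G\le1\}$ excludes $Q$, so $\mathrm{KL}(Q\|\cdot)$ is bounded away from zero on it. Thus $\rho^*<\infty$.

Fix $\rho'\in(\rho^*,\rho)$. Every $P$ satisfies

$$
G(P)+\rho'\,\mathrm{KL}(Q\|P)>1.
$$

If $G(P)<1$, this follows from (1). If $G(P)=1$, it holds because $P\ne Q$. Otherwise it is immediate.

For each $P$, choose finite $u,v\ge0$ with $u+\rho'v>1$, such that $u<G(P)$ or $u=0$, and $v<\mathrm{KL}(Q\|P)$ or $v=0$. By (4) and semicontinuity, there are an $(m,n)$-certificate $g$ and open sets $V\ni P$ and $U\ni Q$ such that

$$
\mathbb E_{P'}[g]\ge e^{u\ell(m,n)},\qquad\mathrm{KL}(Q'\|P')\ge v\qquad\text{for all }P'\in V,\ Q'\in U.
$$

If $u=0$, we take $g=1$. Finitely many of the sets $V$ cover $\mathcal P$. Index these and their associated objects by $i$. Put $\ell_i=\ell(m_i,n_i)$ and $U_*=\bigcap_iU_i$.

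Choose $\delta\in(0,1)$ so that $(1-\delta)(u_i+\rho'v_i-\delta)>1$ for all $i$. Each $g_i$ is uniformly continuous, so we can fix $j$ large enough that $\bar Q\in U_*$ and

$$
|\mathbb E_{\bar p}[g_i]|\le e^{\delta\ell_i},\qquad\mathbb E_{\bar p}[g_i^2]\le e^{2\delta\ell_i}n_i\qquad\text{for all }i\text{ and all }p\in K.
$$

None of these choices depends on $L$.

**3. Expected Stopping Time.** Put $r_i=\lfloor(1-\delta)L/(2\ell_i)\rfloor$. For large $L$ we have $r_im_i\le h$ and $n_i^{r_i}\le\sqrt N$. The product of $r_i$ copies of $e^{-\delta\ell_i}g_i$ on disjoint arguments then meets the conditions of Lemma 2(b). As $j$ is fixed, $\ln(27B^3\Lambda)=O(\ln L)$. Hence, on $\mathcal C$,

$$
\ln W_0(P)\ge(1-\delta)(u_i-\delta)L-O(\ln L) \tag{6}
$$

uniformly over the laws $P\in V_i$ on $\mathcal S_j$.

Let $\hat Q_t$ be the empirical law of $y_1,\dots,y_t$. We have

$$
\prod_{l=1}^t\frac{n_{l-1}(y_l)+1}{l-1+d}=\binom{t+d-1}{d-1}^{-1}\frac{\prod_an_t(a)!}{t!}\ge(t+1)^{-d}\prod_{l=1}^t\hat Q_t(y_l),
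$$

because a multinomial probability is at most one. Consequently,

$$
\ln W_t(P)\ge\ln W_0(P)-\ln2+\big(t\,\mathrm{KL}(\hat Q_t\|P)-d\ln(t+1)\big)_+.
$$

Suppose that $t\ge\rho'L$ and $\hat Q_t\in U_*$. For large $L$ and $P\in V_i$, the last term is at least $(1-\delta)\rho'v_iL$. By (6) and the choice of $\delta$, we get $\inf_P\ln W_t(P)\ge L+(j+1)\ln2$. Also $t\ge j$, so the algorithm has stopped by time $t$.

By Hoeffding's inequality, $\mathbb P(\hat Q_t\notin U_*)\le2de^{-ct}$ for some $c>0$ that does not depend on $L$. Thus $\mathbb P(\tau>t\mid X)\le2de^{-ct}$ on $\mathcal C$ for all integers $t\ge\rho'L$. Summing gives $\mathbb E[\tau\mid X]\le\rho'L+O(1)$. Both claims in (ii) follow, since $\rho'<\rho$. ∎

## Appendix D: Proof of Theorem 2

Let $M_\pi=\int p^{\otimes k}d\pi(p)$ be the law of one history. Let $a_\pi(P;k,N)\in[1,N]$ be the supremum of $\mathbb E_P[g]$ over continuous $g$ on $\mathcal S^k$ with

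$$
\int|\mathbb E_p[g]|\,d\pi(p)\le1,\qquad\int g^2\,dM_\pi\le N,\qquad\|g\|_\infty\le N. \tag{7}
$$

We first show that a share of about $1/a_\pi$ of authors with law $P$ can be hidden from the corpus.

**Lemma 3.** *Let $a=a_\pi(P;k,N)$ and $0<\eta\le1/4$. There is a population $\pi'$ with*

$$
\pi'(\{P\})\ge\frac\eta{2a},\qquad\mathrm{TV}\big(M_{\pi'}^{\otimes N},M_\pi^{\otimes N}\big)\le\sqrt{3\eta}.
$$

*Proof.* Write $M=M_\pi$. Embed $C(\mathcal S^k)$ into $L^1(\pi)\times L^2(M)\times C(\mathcal S^k)$ by $g\mapsto(p\mapsto\mathbb E_p[g],\,g,\,g)$. Give the product the norm

$$
\max\{\|f_1\|_1,\ \|f_2\|_2/\sqrt N,\ \|f_3\|_\infty/N\}.
$$

The functional $g\mapsto\mathbb E_P[g]/a$ has norm one on the image. By the Hahn–Banach and Riesz representation theorems,

$$
\frac1aP^{\otimes k}=\int u(p)\,p^{\otimes k}\,d\pi(p)+\psi M+\xi,
$$

where $|u|\le1$, $\int\psi^2dM\le1/N$, and $\xi$ is a signed measure with $|\xi|(\mathcal S^k)\le1/N$.

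The measure $(1-\eta u)\pi+(\eta/a)\delta_P$ is nonnegative and has mass $Z\in(0,2]$. Let $\pi'$ be its normalization, and put $M'=M_{\pi'}$. The first claim holds, and

$$
ZM'=M+\eta\psi M+\eta\xi.
$$

For $x,y\ge0$ we have $(\sqrt y-\sqrt x)^2\le|y-x|$, and also $(\sqrt y-\sqrt x)^2\le(y-x)^2/x$ when $x>0$. If $y=x+cx+e$, then comparing $|cx|$ with $|e|$ gives $(\sqrt y-\sqrt x)^2\le4c^2x+2|e|$. Applying this to densities with respect to $M+|\xi|$,

$$
\int\big(\sqrt{Z\,dM'}-\sqrt{dM}\big)^2\le\frac{4\eta^2+2\eta}N\le\frac{3\eta}N.
$$

Let $\beta=\int\sqrt{dM\,dM'}$. The left side equals $1+Z-2\sqrt Z\beta\ge1-\beta^2$. By Le Cam's inequality, the squared total variation distance of the products is at most $1-\beta^{2N}\le N(1-\beta^2)\le3\eta$. ∎

The proof of the theorem has three parts.

**1. From Hidden Authors to Detection Time.** Suppose for now that

$$
\ln a_\pi(P;k,N)\le(G(P)+o(1))L \tag{8}
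$$

for the laws $P$ used below. Apply Lemma 3 with $\eta=1/L$. Condition (2) for $\pi'$ gives

$$
\mathbb P_{\pi',P}(\tau<\infty)\le2a\alpha L\le e^{(G(P)-1+o(1))L}. \tag{9}
$$

Moreover, $\mathbb P_{\pi',Q}$ and $\mathbb P_{\pi,Q}$ differ by at most $\sqrt{3/L}$ on every event. Taking $P=Q$ proves (ii).

For (i), choose $P$ and $\delta>0$ with $G(P)+\rho(\mathrm{KL}(Q\|P)+\delta)<1$. This is possible by (1). Put $t=\lfloor\rho L\rfloor$ and $c=t(\mathrm{KL}(Q\|P)+\delta)$. Changing the law of the first $t$ scores gives

$$
\mathbb P_{\pi',Q}(\tau\le t)\le e^c\,\mathbb P_{\pi',P}(\tau\le t)+Q^{\otimes t}\Big(\sum_{i=1}^t\ln\frac{dQ}{dP}(Y_i)>c\Big).
$$

The first term tends to zero by (9), and the second by the law of large numbers. It remains to prove (8).

**2. Regular Populations.** Let $g$ satisfy (7). Both $g$ and $g^2/N$ are bounded by $N=e^{O(k)}$. Applying (5) to each shows that $g/(2\gamma_k)$ is a $(k,N)$-certificate. Hence $a_\pi(P;k,N)\le2\gamma_kA_{k,N}(P)$, and Lemma 1 gives (8) for every $P$.

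**3. Arbitrary Closed Sets.** Fix $P$, $k$ and $N$. For a population $\sigma$ on $K$ and a continuous $g$ with $\|g\|_\infty\le N$, put

$$
\Phi(\sigma,g)=\frac{\mathbb E_P[g]}{A_{k,N}(P)}-\int\Big(|\mathbb E_p[g]|+\frac{\mathbb E_p[g^2]}N\Big)d\sigma(p).
$$

Let $s$ be the maximum of the integrand over $K$. Then $g/(1+s)$ is a $(k,N)$-certificate, so $\min_\sigma\Phi(\sigma,g)\le1$.

The function $\Phi$ is concave and continuous in $g$. It is affine and continuous in $\sigma$, which ranges over a compact convex set. By Sion's minimax theorem, some $\sigma=\sigma_{k,N,P}$ has $\Phi(\sigma,g)\le1$ for all such $g$. Therefore $a_\sigma(P;k,N)\le3A_{k,N}(P)$.

Let $P_1=Q$, and let $P_2,P_3,\dots$ be a maximizing sequence in (1). Part 1 needs (8) only for these laws. Take

$$
\pi\ \propto\sum_{m,i,l\ge1}(mil)^{-2}\,\sigma_{m,2^i,P_l}.
$$

If $\pi\ge w\sigma$ with $0<w\le1$ and $g$ satisfies (7) for $\pi$, then $wg$ satisfies (7) for $\sigma$. Hence $a_\pi\le a_\sigma/w$. With $i=\lceil\log_2N\rceil$,

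$$
a_\pi(P_l;k,N)\le a_\pi(P_l;k,2^i)=O\big((kil)^2\big)\,A_{k,2^i}(P_l).
$$

Lemma 1 gives (8) for each fixed $l$. ∎

Finally, we verify the examples of regular populations.

**Lemma 4.** *Let $\theta$ have a density bounded below by a positive constant on a compact convex body $\Theta\subset\mathbb R^D$, and zero outside it. Suppose that $\theta\mapsto p_\theta$ extends holomorphically to a complex neighborhood of $\Theta$, as a map into complex measures with the total variation norm. Then the law of $p_\theta$ is regular. Point masses and finite mixtures of regular populations are also regular.*

*Proof.* The last sentence is immediate from (5). For the rest, let $\|g\|_\infty\le e^{ck}$. The function $f(\theta)=\mathbb E_{p_\theta}[g]$ is holomorphic and bounded by $e^{O(k)}$ on a fixed complex neighborhood of $\Theta$. Let $F=|f(\theta_0)|$ be the maximum of $|f|$ on $\Theta$. We may assume that $F\ge1$.

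For each $\theta\in\Theta$, the function $x\mapsto f(\theta_0+x(\theta-\theta_0))$ is holomorphic and bounded by $e^{O(k)}$ on a fixed ellipse with foci $0$ and $1$. By Bernstein's approximation theorem, its error of best approximation on $[0,1]$ in degree $r$ is at most $e^{O(k)}R^{-r}$, for a fixed $R>1$. It is therefore within $1/8$ of a polynomial of some degree $r=O(k)$, where $r$ does not depend on $\theta$ or $g$.

By Markov's polynomial inequality, the derivative of this polynomial on $[0,1]$ is at most $2r^2\cdot9F/8$ in absolute value. Hence $|f|\ge F/2$ on $\theta_0+(\Theta-\theta_0)/(9r^2)$. This set has probability $\Omega(k^{-2D})$, so (5) holds with $\gamma_k=O(k^{2D})$. ∎

## Appendix E: Proof of Proposition 1

**1. The Exponent.** We show that

$$
G(P)\le\kappa\operatorname{arcosh}\big(\max\{1,|\mu_P|/\epsilon\}\big), \tag{10}
$$

with equality when $\nu\ge2\kappa\ln(4/\epsilon)$. By symmetry and Lemma 1, we may assume that $\mu_P>\epsilon$. Let $T_m$ be the Chebyshev polynomial of degree $m$.

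Let $g$ be an $(m,n)$-certificate, and let $P_x$ be the mixture of $P$ and $\delta_{-1}$ with mean $x\in[-1,\mu_P]$. Then $\mathbb E_{P_x}[g]$ is a polynomial of degree at most $m$ in $x$, bounded by one in absolute value on $[-\epsilon,\epsilon]$. By Chebyshev's extremal theorem,

$$
\mathbb E_P[g]\le T_m(\mu_P/\epsilon)=\cosh\big(m\operatorname{arcosh}(\mu_P/\epsilon)\big).
$$

This proves (10).

Conversely, write $T_m(x)=2^{m-1}\prod_i(x-x_i)$ with $|x_i|\le1$, and take $g(y)=2^{m-1}\prod_i(y_i/\epsilon-x_i)$. Then $\mathbb E_p[g]=T_m(\mu_p/\epsilon)$ and $\|g\|_\infty\le(4/\epsilon)^m$. So $g$ is an $(m,n)$-certificate with $n=(4/\epsilon)^{2m}$. The condition on $\nu$ gives $\ell(m,n)=m/\kappa$. Letting $m\to\infty$ gives equality.

**2. The Detection Time.** Part (i) follows from (10). The function $J$ is convex and vanishes at $\Delta$, so it is nonincreasing to the left of $\Delta$. It is positive and finite on $[\epsilon,\Delta)$.

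Under the assumptions of (ii), $G(Q)>1$, and $G(P)<1$ implies $\mu_P<\Delta$. Laws with $\mu_P<\epsilon$ contribute at most $1/J(\epsilon)$ to (1), which is the value at $\mu_P=\epsilon$. Grouping the other laws by their mean proves (ii).

**3. The Factor of Two.** We always have $\rho^*\ge1/J(\epsilon)$, and $G$ is nondecreasing in $\kappa$. It thus suffices to prove $\rho^*\le1/J(\epsilon)$ for $\kappa=2\kappa_0$. The duality theorem of Honda and Takemura (2010), rescaled to $[-1,1]$, states that

$$
J(\epsilon)=\max_{0\le\theta\le1/(1+\epsilon)}\mathbb E_Q\big[\ln(1+\theta(Y-\epsilon))\big].
$$

Take a maximizer $\theta$ and put $Z=\theta(Y-\epsilon)\in[-1,1]$. Then $Z>-1$ almost surely under $Q$. For $z\in(-1,1]$,

$$
z\le6\ln(1+z/2)-2\ln(1+z).
$$

Indeed, the right side minus the left vanishes at $0$ and has derivative $z(1-z)/((1+z)(2+z))$. Since $\theta/2$ is feasible, $\mathbb E_Q[\ln(1+Z/2)]\le J(\epsilon)$. Hence $\mathbb E_Q[Z]\le4J(\epsilon)$.

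Let $x=\epsilon+u(\Delta-\epsilon)$ with $0\le u<1$, and let $\mu_P=x$. Then $\mathbb E_P[Z]=u\,\mathbb E_Q[Z]$. The Donsker–Varadhan inequality gives

$$
\mathrm{KL}(Q\|P)\ge\mathbb E_Q[\ln(1+Z)]-\ln\mathbb E_P[1+Z]\ge(1-4u)J(\epsilon).
$$

We also have $\operatorname{arcosh}(1+y)=2\operatorname{arsinh}\sqrt{y/2}$, and $\operatorname{arsinh}$ is concave on $[0,\infty)$. So $\kappa_0\operatorname{arcosh}(x/\epsilon)\ge\sqrt u$. Together,

$$
1-2\kappa_0\operatorname{arcosh}(x/\epsilon)\le1-2\sqrt u\le\max\{0,1-4u\}\le J(x)/J(\epsilon).
$$

Part (iii) now follows from (ii). ∎

## Appendix F: Proof of Proposition 2

**1. The Polynomial Hull.** Let $S_k(P)$ be the supremum of $|F(P)|$ over homogeneous polynomials $F$ of degree $k$ with $|F|\le1$ on $E$. With $N=e^{rk}$ and $B=(k+1)^d$, we claim that

$$
S_k(P)/B\le A_{k,N}(P)\le S_k(P). \tag{11}
$$

Given a $(k,N)$-certificate $g$, put $F(z)=\sum_{y\in\mathcal S^k}g(y)z_{y_1}\cdots z_{y_k}$. Then $|F|\le1$ on the first part of $E$. The same holds on the other two parts, because

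$$
|F(z)|\le\|g\|_\infty\|z\|_1^k,\qquad|F(\sqrt p\,w)|\le(\mathbb E_p[g^2])^{1/2}\|w\|_2^k.
$$

This gives the right inequality.

For the left one, let $F(z)=\sum_sg_s\binom ksz^s$ be bounded by one on $E$. After multiplying by a phase, we may assume that $F(P)\ge0$. The last two parts of $E$ are invariant under rotating each coordinate. Cauchy's estimate therefore gives $|g_s|\binom ks|z^s|\le1$ on them.

Put $x=s/k$, and let $b_s$ now denote multinomial probabilities for $k$ draws. The method of types gives $b_s(x)\ge1/B$. Taking $z=e^{-r}x$ gives $|g_s|\le BN$. Taking $z_a=e^{-r/2}\sqrt{p_ax_a}$ gives $|g_s|^2b_s(p)\le BN$ for $p\in K$. There are at most $B$ count vectors. So the function that equals $\operatorname{Re}(g_s)/B$ on sequences with counts $s$ is a $(k,N)$-certificate, with mean $F(P)/B$ under $P$. This proves (11).

By (11) and Lemma 1, $k^{-1}\ln S_k(P)\to G(P)/\kappa$. Since $S_{jk}\ge S_k^j$, this limit is also the supremum over $k$. Hence $G(P)\le u$ if and only if $z=e^{-u/\kappa}P$ satisfies $|F(z)|\le\max_E|F|$ for every homogeneous $F$.

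That inequality extends to all polynomials. The set $E$ is invariant under a common phase, so each homogeneous part of $F$ is bounded on $E$ by $\max_E|F|$. This gives $|F(z)|\le(1+\deg F)\max_E|F|$. Applying it to $F^j$, taking $j$-th roots and letting $j\to\infty$ proves (i).

**2. Identical Authors.** Let $g$ be an $(m,n)$-certificate, and let $\beta'\in[2,\infty]$ be conjugate to $\beta$. The bounds on $\mathbb E_p[g^2]$ and $\|g\|_\infty$ show that the $L^{\beta'}(p^{\otimes m})$ norm of $g$ is at most $n^{1/\beta}$. By Hölder's inequality,

$$
\mathbb E_P[g]\le n^{1/\beta}\Big(\sum_aP_a^\beta p_a^{1-\beta}\Big)^{m/\beta}.
$$

The sum is at least one, so (4) gives the upper bound in (ii).

For the lower bound, pick a symbol $a$ with $P_a>p_a$ and a count vector $s$ of $k-1$ symbols. The function

$$
g(y)=\big(\mathbf 1\{y_1=a\}-p_a\big)\,\min\big\{N,\sqrt{N/b_s(p)}\big\}\,\mathbf 1\{(y_2,\dots,y_k)\text{ has counts }s\}
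$$

has mean zero under $p$ and is a $(k,N)$-certificate. Let $s/(k-1)$ converge to a law $x$, with both supported inside the support of $P$. Lemma 1 and the method of types give

$$
G(P)\ge\max_x\min_{0\le\sigma\le1/2}\big\{(1-\sigma)\nu+\sigma\kappa\,\mathrm{KL}(x\|p)-\kappa\,\mathrm{KL}(x\|P)\big\}.
$$

The expression is continuous, concave in $x$ and affine in $\sigma$, so the maximum and minimum can be exchanged. With $\beta=1/(1-\sigma)$, the Gibbs variational formula shows that the maximum over $x$ equals $\beta^{-1}\big(\nu+\kappa\ln\sum_aP_a^\beta p_a^{1-\beta}\big)$. This proves (ii). ∎
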